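# On the limits of approximate norm descent in residual methods for strongly monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider methods for $F(x)=0$ that move along $\pm F(x_k)$ and enforce $\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|$ with prescribed summable tolerances $\eta_k$. For every such sequence of tolerances we construct a continuous, strongly monotone system in $\mathbb R^{11}$ and an open set of starting points from which *every* admissible choice of steplengths converges to a point other than the solution. If the tolerances decay geometrically, there is such a system in $\mathbb R^9$ that is locally Hölder continuous with exponent $1/3$. The exponent is optimal, and at this exponent the restriction on the tolerances cannot be removed altogether.

**Keywords** Nonlinear systems of equations · Spectral residual methods · Approximate norm descent · Monotone mappings · Counterexamples

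## 1 Introduction

In this work we ask whether a better linesearch can remove the differentiability assumption from the convergence theory of the spectral residual algorithm SRAND2 of Papini, Porcelli and Sgattoni [11]. We consider systems

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone: for some $\mu>0$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y.\tag{2}$$

Such a system has exactly one solution $x^*$. Both SRAND2 and its predecessor PAND-SR [10], applied without constraints, take residual steps

$$x_{k+1}=x_k-t_kF(x_k),\qquad t_k\in\mathbb R,\tag{3}$$

subject to the approximate norm descent condition of Li and Fukushima [8],

$$\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|,\qquad \eta_k\ge0,\quad \sum_k\eta_k\le\eta<\infty.\tag{4}$$

The algorithms and Theorems 1 and 2 of [11] need only continuity. However, convergence of SRAND2 to $x^*$ follows from [11, Theorem 3 and Corollary 1] only when $F$ is continuously differentiable. That result was obtained by modifying the linesearch of PAND-SR, so one may hope that a further modification would cover all continuous mappings satisfying (2). We show that none can.

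- For every summable $\{\eta_k\}$ there are a continuous, strongly monotone $F$ on $\mathbb R^{11}$ and an open set of starting points from which all sequences satisfying (3) and (4) converge to non-solutions. The steplengths may be random, may have either sign, and may be chosen with complete knowledge of $F$.
- If $\eta_k$ decays geometrically, as in the experiments of [11], the same holds for a locally $1/3$-Hölder mapping on $\mathbb R^9$.
- The second statement fails for every exponent above $1/3$. It also fails at exponent $1/3$ for very slowly decaying tolerances, for which we give a convergent linesearch.

The obstruction comes from imposing (3) and (4) together. Residual steps with $t_k=1/((k+1)\max\{1,\|F(x_k)\|\})$ converge to $x^*$ under our assumptions. Also, $\|F\|$ decreases exponentially along the flow $\dot x=-F(x)$ [4].

The convergence analyses of norm-based residual methods in [6,7,9,11] assume a continuous Jacobian. Differentiability is avoided by hyperplane projection methods [12] and by gradient descent with a small fixed step, which is analysed for strongly convex problems and every Hölder exponent in [5]. These methods do not enforce (4). The examples of linesearch failure in [1,13] concern discontinuous gradients and particular linesearch conditions. We know of no earlier continuous, strongly monotone example that defeats all steplengths allowed by (4).

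Section 2 describes the class of methods and the idea of the construction. Section 3 contains the construction and the main theorem, and Sect. 4 the two convergence results. Open questions are collected in Sect. 5.

**Notations** Norms are Euclidean, $\mathbb C$ is identified with $\mathbb R^2$, $F_k=F(x_k)$, and $a_\pm=\max\{\pm a,0\}$. Superscripts denote components of mappings. The positive constants $c$ and $C$ may change from line to line. In Sect. 3 they, and the constants in $O(\cdot)$, are absolute.

## 2 Approximate norm descent residual methods

Given $\{\eta_k\}$, we call a sequence *admissible* if it satisfies (3) and (4).

In SRAND2, $t_k=\pm\lambda_k\beta_k$, where $0<\beta_{\min}\le|\beta_k|\le\beta_{\max}$. Here $\lambda_k$ is the first $\lambda\in\{1,\sigma,\sigma^2,\dots\}$ for which one of the two signs gives

$$\|F(x_k\pm\lambda\beta_kF_k)\|\le(1+\eta_k-\alpha\lambda^2)\|F_k\|,\tag{5}$$

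with $\alpha,\sigma\in(0,1)$ and $\eta_k>0$. A second, stricter test affects only the choice of sign. PAND-SR has $\alpha\lambda$ in place of $\alpha\lambda^2$. Both methods generate admissible sequences.

If $t_k<0$, then (2) gives $\|F_{k+1}\|\ge(1+\mu|t_k|)\|F_k\|$. Hence, as long as $F_k\ne0$, an admissible sequence satisfies

$$\|F_k\|\le\exp(\eta)\|F_0\|,\qquad t_k\ge-\eta_k/\mu.\tag{6}$$

It is also bounded, because $\mu\|x_k-x^*\|\le\|F_k\|$.

Our construction starts from the planar mapping

$$P(s,d)=(s-1+q_+^2,\ q_+),\qquad q=(3d)^{1/3},\tag{7}$$

where the cube root is real. The quadratic form of its Jacobian is $(\xi_1+\xi_2/q)^2$ for $d>0$ and $\xi_1^2$ for $d<0$. Since $P$ is continuous, it is monotone.

Near the origin, $\|P\|^2\approx1-2s-q_+^2$. A step $t=uq^2$ from a point with $d>0$ changes this quantity by approximately $q^2f(u)$, where

$$f(u)=1-2u-(1-3u)_+^{2/3}>0\qquad\text{for }u<1/2,\ u\neq0.\tag{8}$$

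Positivity follows from strict concavity of the power $2/3$. In this range only steps much smaller than $q^2$ can give descent, and each of them reduces $q^2$ by about $2t$. Their total length is therefore finite.

Three escape routes must be closed.

- Steps with $u\ge1/2$ are excluded by a steep wall at $d=0$ and a convex valley around a rough curve.
- Slowly decaying tolerances could eventually exceed $q^2$. A sequence of vortices forces arbitrarily many iterations to be spent at each scale of $q$.
- Large initial tolerances are neutralized by a fast rotation.

## 3 Nonconvergence analysis

Lemmas 1 and 2 construct the valley, and Lemma 3 constructs the vortices. Lemma 4 describes one step for the assembled mapping. The main result is Theorem 1.

The first lemma uses interleaved lacunary series, in the spirit of Assouad's embedding [2].

**Lemma 1** *There is a $C^1$ curve $\gamma:\mathbb R\to\mathbb R^5$ with $\|\gamma'\|=1$ and $\|\gamma'(s)-\gamma'(r)\|\le C|s-r|^{1/2}$, whose tangent lines $T_r(s)=\gamma(r)+(s-r)\gamma'(r)$ satisfy*

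$$c|s-r|^{3/2}\le\|\gamma(s)-T_r(s)\|\le C|s-r|^{3/2}\qquad\text{for }|s-r|\le1.\tag{9}$$

*Proof* For $l=0,1$, let $\gamma_l(s)=\sum\Lambda^{-3j/2}\exp(\mathrm i\Lambda^js)$, summed over $j\ge0$ with $j\equiv l \pmod 2$. For $\Lambda>1$ the derivatives are bounded and $1/2$-Hölder, since $\sum_j\Lambda^{-j/2}\min\{2,\Lambda^jt\}=O(t^{1/2})$.

Put $t=|s-r|\in(0,1]$. The $j$-th term contributes to the Taylor remainder a number of modulus

$$t^{3/2}\,u^{-3/2}|\exp(\mathrm iu)-1-\mathrm iu|,\qquad u=\Lambda^jt.$$

The factor multiplying $t^{3/2}$ lies between $c\min\{u,1/u\}^{1/2}$ and $2\min\{u,1/u\}^{1/2}$. Choose $j$ with $\Lambda^{-1/2}\le u\le\Lambda^{1/2}$. Its factor is at least $c\Lambda^{-1/4}$, while the other factors of the same parity sum to at most $4\Lambda^{1/4}/(\Lambda-1)$. A large fixed $\Lambda$ therefore gives the lower bound.

Scale $(\gamma_0,\gamma_1)$ to have speed at most $1/2$, and append an increasing fifth coordinate that makes the speed one. This preserves both properties. The upper bound follows by integration. □

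For $z=(s,d,Y)\in\mathbb R\times\mathbb R\times\mathbb R^5$ we write

$$q=(3d)^{1/3},\qquad E=Y-\gamma(s),\qquad h=q^2+\|E\|^{2/3}.$$

The next function is steep in $Y$ away from the cone $\|E\|\le R|d|$, but has a small prescribed slope inside it.

**Lemma 2** *There are absolute constants $C_0$ and $R=6(C_0+2)$ with the following property. For every sufficiently small $\kappa>0$ there is a strongly convex $\Psi:\mathbb R^7\to\mathbb R$, with locally $1/3$-Hölder gradient, such that*

$$g=(g^s,g^d,g^Y):=\nabla\Psi(z)-\big(s,\,0,\,-\kappa(1-s)\gamma'(s)\big)$$

*satisfies, for $|s|\le1/2$ and $h\le1/4$,*

$$\|g\|\le Ch^{1/2},\qquad |g^s+\langle g^Y,\gamma'(s)\rangle|\le Ch,\qquad \|g^Y\|\ge c\|E\|^{1/3}-C|q|,\tag{10}$$

$$\|g^Y/\kappa-5E/q^2\|\le C_0q\qquad\text{if }d>0,\ \|E\|\le Rd.\tag{11}$$

*Proof* **Step 1: a function near the curve.** Define

$$\phi_r(Y)=\tfrac12(1-r)^2-(1-r)\langle\gamma'(r),Y-\gamma(r)\rangle,\qquad \varrho_r(z)=|s-r|+q^2+\|Y-T_r(s)\|^{2/3}.$$

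Below, $r$ and $\ell>0$ stay bounded. If $\varrho_r(z)$ and $|\bar r-r|$ are $O(\ell)$, then

$$T_{\bar r}(s)-T_r(s)=O(\ell^{3/2}),\qquad \phi_{\bar r}(Y)-\phi_r(Y)=O(\ell^2).\tag{12}$$

The first estimate follows from Lemma 1. For the second, use $\langle\gamma'(r),\gamma'(\xi)\rangle=1-\frac12\|\gamma'(r)-\gamma'(\xi)\|^2$. It shows that both affine functions equal $\frac12(1-s)^2+O(\ell^2)$ at $\gamma(s)$. Their gradients differ by $O(\ell^{1/2})$, and $E=O(\ell^{3/2})$.

Fix a smooth probability density $b$ supported in $[-1,1]$. For $d\ne0$ define the Whitney-type average

$$\chi(z)=\int\frac1{q^2}\,b\Big(\frac{\bar r-s}{q^2}\Big)\Big[\phi_{\bar r}(Y)+\frac5{2q^2}\|Y-T_{\bar r}(s)\|^2\Big]\,\mathrm d\bar r.$$

Differentiation in $Y$ gives an absolute $C_0$ such that, for $|s|,|q|\le1$ and all $Y$,

$$\|\nabla_Y\chi+(1-s)\gamma'(s)-5E/q^2\|\le C_0|q|.\tag{13}$$

This fixes $R$. Let $\mathcal C=\{z:|s|\le1,\ |q|\le1,\ \|E\|\le R|d|\}$.

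Introduce the scaled coordinates

$$\hat z=\Big(\frac{s-r}{\ell},\ \frac d{\ell^{3/2}},\ \frac{Y-T_r(s)}{\ell^{3/2}}\Big).$$

In these coordinates $\hat\chi=(\chi-\phi_r)/\ell^2$ is an average of the same form, with $\phi_{\bar r}$ and $T_{\bar r}$ replaced by $(\phi_{\bar r}-\phi_r)/\ell^2$ and $(T_{\bar r}-T_r)/\ell^{3/2}$. By (12), these are affine in $\hat z$ with bounded coefficients. Thus $\hat\chi$ and its first two derivatives are bounded on compact subsets of $\{\hat d\ne0\}$, uniformly in $r$ and $\ell$. Moreover, $\nabla^2_{\hat Y}\hat\chi=5\hat q^{-2}I$.

For $z\in\mathcal C$, let $\Pi_z$ be the first-order Taylor polynomial of $\chi$ at $z$. When $d=0$, put $\Pi_z=\phi_s$ and use this to define $\chi(z)$ and $\nabla\chi(z)$. Scaling with $r=s$ and $\ell=q^2$ gives

$$|\Pi_z(\bar z)-\phi_s(\bar Y)|\le C\big(q^2+\varrho_s(\bar z)\big)^2\qquad\text{for all }\bar z.\tag{14}$$

**Step 2: a convexity inequality.** On $\mathcal C$ let

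$$\psi=s^2/2+q^4/4+\kappa\chi,\qquad D=\psi(\bar z)-\psi(z)-\langle\nabla\psi(z),\bar z-z\rangle.$$

We claim that, for small $\kappa$ and $z,\bar z\in\mathcal C$,

$$D\ge c\|\nabla\psi(\bar z)-\nabla\psi(z)\|^4+c\kappa\|\bar z-z\|^2,\qquad\text{and}\qquad D\ge c\varrho_s(\bar z)^2\ \text{ if }d=0.\tag{15}$$

For distinct points, scale with $r=s$ and $\ell=|\bar s-s|+q^2+\bar q^2$. Both scaled points lie in a fixed compact set. By (12) and (14), the values and gradients of $\hat\chi$ at these points are bounded. Up to an affine function, $\psi/\ell^2$ becomes $\hat s^2/2+\hat q^4/4+\kappa\hat\chi$. Undoing the scaling multiplies $D$ by $\ell^2$, gradient differences by at most $C\ell^{1/2}$, and distances by at most $C\ell$. So it suffices to argue in scaled coordinates. Let $(\xi_1,\xi_2)\in\mathbb R^2\times\mathbb R^5$ be the difference of the scaled points.

If $\|\xi_1\|\ge1/100$, strict convexity of $\hat s^2/2+\hat q^4/4$ in $(\hat s,\hat d)$ bounds the scaled $D$ below by $c-C\kappa$. The right-hand sides in (15) are bounded, so both inequalities hold.

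Otherwise, the choice of $\ell$ implies $|\hat d|\ge1/10$ on the segment joining the points. In particular $d\ne0$. On this segment the Hessian form is at least

$$\|\xi_1\|^2+5\kappa\|\xi_2\|^2-C\kappa\big(\|\xi_1\|^2+\|\xi_1\|\|\xi_2\|\big)\ge c\big(\|\xi_1\|^2+\kappa\|\xi_2\|^2\big).$$

The gradient difference is bounded and is $O(\|\xi_1\|+\kappa\|\xi_2\|)$. This proves (15).

**Step 3: extension.** We use a dual form of the convex extension formula of Azagra, Le Gruyer and Mudarra [3]. Put $\tilde\psi=\psi-m\|z\|^2/2$, where $m$ is a small absolute multiple of $\kappa$. By (15) and the boundedness of $\mathcal C$, the corresponding remainder satisfies

$$\tilde D\ge D/2\ge16c_1\|\nabla\tilde\psi(\bar z)-\nabla\tilde\psi(z)\|^4$$

for an absolute $c_1>0$. Define

$$\Phi(p)=\sup_{\bar z\in\mathcal C}\big\{\langle p,\bar z\rangle-\tilde\psi(\bar z)+c_1\|p-\nabla\tilde\psi(\bar z)\|^4\big\},\qquad \Psi=\Phi^*+\frac m2\|\cdot\|^2,$$

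where $\Phi^*$ is the convex conjugate. Both $\Phi$ and $\Phi^*$ are finite.

The parallelogram law gives

$$\Phi\Big(\frac{p+\bar p}2\Big)\le\frac{\Phi(p)+\Phi(\bar p)}2-\frac{c_1}{16}\|p-\bar p\|^4.$$

Hence $\langle z-\bar z,p-\bar p\rangle\ge\frac{c_1}4\|p-\bar p\|^4$ for $z\in\partial\Phi(p)$ and $\bar z\in\partial\Phi(\bar p)$. So $\Phi^*$ has a $1/3$-Hölder gradient with an absolute constant.

For $z\in\mathcal C$ and $p=\nabla\tilde\psi(z)$, the supremum is attained at $z$, and $z\in\partial\Phi(p)$. Thus $\Psi=\psi$ and $\nabla\Psi=\nabla\psi$ on $\mathcal C$. Now (11) follows from (13).

**Step 4: growth away from the curve.** Let $L_r$ be the tangent affine function of $\Psi$ at $z_r=(r,0,\gamma(r))$. For $|r|\le1/2$ and $\varrho_r(z)\le1/2$, we show that

$$c\|Y-T_r(s)\|^{4/3}\le\Psi(z)-L_r(z)\le C\varrho_r(z)^2.\tag{16}$$

For the upper bound, expand $\Psi$ at $(s,d,\gamma(s))\in\mathcal C$. By (12) and (14), the affine part at $z$ is $L_r(z)+O(\varrho_r(z)^2)$. The remainder is $O(\|E\|^{4/3})=O(\varrho_r(z)^2)$.

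For the lower bound, take $e\in\mathbb R^5$ and put $\pi(z)=\langle e,Y-T_r(s)\rangle$ and $p=\nabla\tilde\psi(z_r)+\nabla\pi$. With $\tilde D$ taken between $z_r$ and $\bar z$,

$$\Phi(p)-\langle p,z_r\rangle+\tilde\psi(z_r)\le\sup_{\bar z\in\mathcal C}\{\pi(\bar z)-\tilde D/2\}+C\|e\|^4\le C\|e\|^4,$$

because $\pi(\bar z)\le\|e\|\varrho_r(\bar z)^{3/2}$ and $\tilde D\ge c\varrho_r(\bar z)^2$. Therefore $\Psi-L_r\ge\pi-C\|e\|^4$. Maximizing over $e$ proves (16).

Finally, $g=\nabla(\Psi-L_r)(z)$ with $r=s$, and $g=0$ when $h=0$. For $h>0$, scale with $r=s$ and $\ell=h$. By (16), the convex function $(\Psi-L_r)/h^2$ is bounded on a ball of fixed radius around $\hat z$. Its gradient at $\hat z$ is thus bounded, which gives the first two inequalities in (10). Convexity in $Y$ and (16) give $\langle g^Y,E\rangle\ge c\|E\|^{4/3}-Cq^4$. This implies the third inequality when $\|E\|\ge|q|^3$, and otherwise that inequality is trivial. □

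We next construct the vortices. The rotation in (ii) limits the factor by which one step can reduce $|V|$. By (iv), a small residual requires an extremely small $|V|$ when $\nu_j$ is small.

**Lemma 3** *Let $a_j=16^{-j}a_0$ with $0<a_0\le1/16$, and let $1/6\ge\nu_0\ge\nu_1\ge\dots>0$. There is a continuous mapping $B=(B^d,B^V)$ on $\mathbb R\times\mathbb C$ such that $B(d,V)-(0,V)$ is monotone and*

$$\|B(d,V)\|\le C(|d|+|V|)^{1/3}\qquad\text{for }|d|+|V|\le1.$$

*For $0<|V|\le d\le8a_0$ one has $B^V=\omega V$, where $\omega=\omega(d,V)\in\mathbb C$, and:*

- *(i) $\operatorname{Re}\omega\ge cd^{-2/3}$ and $|\omega|\le2\operatorname{Re}\omega$;*
- *(ii) $|1-t\omega|\ge c_2\nu_j$ for all real $t$ if $d\ge a_j$, with an absolute $c_2\in(0,1)$;*
- *(iii) $|\omega|\le Cd^{-2/3}$ if $4a_j\le d\le8a_j$;*
- *(iv) $|B^V|\ge a_j^{1/3}|V|^{\nu_j}$ if $a_j\le d\le2a_j$.*

*Proof* For $p=(\xi,V)\neq0$ let $\Gamma_\nu(p)=\|p\|^{\nu-1}(\xi,(1+\mathrm i\nu)V)$, and let $\Gamma_\nu(0)=0$. On unit vectors, the quadratic form of its Jacobian is at least $\|p\|^{\nu-1}(\nu-\nu(1-\nu))\ge0$. Since $\Gamma_\nu$ is continuous, it is monotone.

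Let $\pi_j$ be the projection onto $[a_j,2a_j]$, put $\xi_j=(d-\pi_j(d))/a_j$, and define

$$B(d,V)=(0,V)+\sum_{j\ge0}a_j^{1/3}\big[\Gamma_{\nu_j}(\xi_j,V/a_j)+(1,0)\big].$$

To see that each summand is monotone, write $d=a_j\xi_j+\pi_j(d)$. The increment of $(\xi_j,V)$ is handled by the monotonicity of $\Gamma_{\nu_j}$. The increment of $\pi_j(d)$ contributes a nonnegative term, because the first component of $\Gamma_{\nu_j}$ lies in the normal cone to $[a_j,2a_j]$ at $\pi_j(d)$.

With $r=|d|+|V|$, the $j$-th summand is $O(a_j^{-2/3}r)$ if $r\le a_j/2$ and $O(a_j^{1/6}r^{1/6})$ otherwise. This proves locally uniform convergence and the bound on $B$.

We have

$$\omega=1+\sum_j(1+\mathrm i\nu_j)\omega_j,\qquad \omega_j=a_j^{-2/3}\big(\xi_j^2+|V|^2/a_j^2\big)^{(\nu_j-1)/2}.$$

Choose $l$ with $a_l\le d<16a_l$. Then $\omega_l\ge cd^{-2/3}$, which gives (i). For $j>l$ we have $\xi_j\ge d/(2a_j)$, so $1+\sum_{j>l}\omega_j\le Cd^{-2/3}\le C\omega_l$. Consequently $\operatorname{Im}\omega\ge c\nu_l|\omega|$. Since $|1-t\omega|\ge\operatorname{Im}\omega/|\omega|$, (ii) follows.

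If $4a_l\le d\le8a_l$, then $|\xi_j|\ge1/2$ and $\omega_j\le2a_j^{-2/3}$ for all $j\le l$. This gives (iii). In case (iv), $\xi_j=0$ and $|B^V|\ge\omega_j|V|=a_j^{1/3}(|V|/a_j)^{\nu_j}$. □

We now assemble the mapping. Given $\{\eta_k\}$, put $N=2\exp(\eta)$ and choose, in this order:

1. a large absolute constant $K$;
2. a small $\delta>0$, depending on $K$;
3. a small $\varepsilon>0$, depending on $K$, $\delta$ and $N$.

Set $\theta=\varepsilon^{1/4}$, $\kappa=\varepsilon^3$ and $a_0=\varepsilon^3/24$. We require in particular $\varepsilon N^2\le\theta^2/K$. The exponents $\nu_j$ and a frequency $M>0$ will be fixed later.

For $x=(s,d,y,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^5\times\mathbb C\times\mathbb C$, put $Y=y/\varepsilon^2$ and $V=Kv/\theta$, and define

$$\begin{aligned}
F^s&=s-1+(1-\varepsilon)q_+^2+\varepsilon g^s, & F^v&=\theta B^V,\\
F^d&=(1-\varepsilon)q_+-q_-/\varepsilon+\varepsilon g^d+\theta^2B^d/K,\qquad & F^w&=(\varepsilon+\mathrm iM)w,\\
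F^y&=-\varepsilon^2(1-s)\gamma'(s)+g^Y/\varepsilon.
\end{aligned}\tag{17}$$

Up to a constant, $F$ is the sum of five monotone mappings: $(1-\varepsilon)P$, the term $-q_-/\varepsilon$, the gradient of $\varepsilon\Psi(s,d,y/\varepsilon^2)$, a rescaling of $B$, and $F^w$. The last three are strongly monotone in $(s,d,y)$, $v$ and $w$, respectively. Thus $F$ is continuous and satisfies (2), with $\mu$ independent of $M$ and $\{\nu_j\}$.

Deleting $v$ and $B$ gives a strongly monotone, locally $1/3$-Hölder mapping on $\mathbb R^9$, which we call the *reduced mapping*. The estimates below apply to it with all terms involving $v$, $V$ or $B$ omitted.

Define

$$W=(1+\varepsilon^4)(1-s)^2-q_+^2,\qquad Z=\max\Big\{1,\ \frac{2\|E\|}{Rd},\ \frac{K|V|}d\Big\},$$

$$\mathcal T=\{x:\ |s|\le\varepsilon,\ 0<q\le\varepsilon,\ Z\le2\}.$$

When $|F^s|^2+\|F^y\|^2$ is expanded, the leading terms linear in $g$ combine into $-2\varepsilon(1-s)(g^s+\langle g^Y,\gamma'(s)\rangle)$. Thus, if $|s|$ and $h$ are $O(\varepsilon)$, (10) gives

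$$|F^s|^2+\|F^y\|^2=W-q_+^2+\|g^Y\|^2/\varepsilon^2+O(\varepsilon h).\tag{18}$$

On $\mathcal T$ we have $h=O(q^2)$, $g^Y=O(\varepsilon^3q)$, $F^d=q(1+O(\theta^2/K))$ and $F^v=O(\theta q)$. Therefore

$$\|F\|^2=W+|F^v|^2+|F^w|^2+O(\theta^2q^2/K)\qquad\text{on }\mathcal T.\tag{19}$$

For any step $\bar x=x-tF(x)$,

$$|F^w(\bar x)|^2=\big((1-\varepsilon t)^2+M^2t^2\big)|F^w(x)|^2.\tag{20}$$

In particular, $|F^w|^2$ decreases by at most $2\theta^2|t|/K$ when $\|F(x)\|\le N$. Bars will denote quantities evaluated at $\bar x$.

**Lemma 4** *Let $x\in\mathcal T$, $\|F(x)\|\le N$, $|t|\le\varepsilon$, $\bar x=x-tF(x)$ and $u=t/q^2$.*

- *(i) If $|u|\ge\delta$, then $\|F(\bar x)\|^2>\|F(x)\|^2+\varepsilon q^2$.*
- *(ii) If $|u|\le\delta$, then $\bar d\ge(1-4|u|)d$, the number $q^2-\bar q^2$ lies between $t$ and $3t$, and*
$$\bar W\ge W-C\theta^2|t|/K,\qquad \bar Z\le(1+CK^2u_-)Z.$$

*Proof* From (17),

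$$\bar s=s+t(1+O(\varepsilon)),\qquad \bar d=d\big(1-3u(1+O(\theta^2/K))\big),\qquad \bar V=V-tKB^V.\tag{21}$$

Also $|\bar s-s-t(1-s)|\le|t|q$ and $\bar Y=Y+t(1-s)\gamma'(s)-tg^Y/\kappa$. By (11),

$$\big\|\bar E-(1-5u)E+\gamma(\bar s)-T_s(\bar s)\big\|\le(C_0+1)|t|q.\tag{22}$$

Hence $\bar h=O(q^2+|t|)$ and $|\bar d|+|\bar V|\le CK(q^2+|t|)^{3/2}$. It follows that

$$F^d(\bar x)=\bar q_+-\bar q_-/\varepsilon+O\big(\theta^2(q^2+|t|)^{1/2}\big).$$

(i) Combining this with (18)–(21), we obtain

$$\|F(\bar x)\|^2-\|F(x)\|^2\ge q^2-\bar q_+^2-2t+\frac{\bar q_-^2+\|\bar g^Y\|^2}{2\varepsilon^2}-C\theta^2(q^2+|t|).\tag{23}$$

By (9), (21) and (22),

$$\|\bar E\|\ge c|t|^{3/2}-C(q^3+|t|q),\qquad |\bar q|^3\le C(q^3+|t|q).$$

Thus (10) provides an absolute $U\ge1$ such that $\|\bar g^Y\|^2\ge c|t|$ whenever $|u|\ge U$. If $2/5\le u\le U$, then (21) gives $\bar q_-\ge q/2$. In both cases the right-hand side of (23) is at least $(c/\varepsilon^2-C)|t|>\varepsilon q^2$.

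The remaining values of $u$ lie in the compact set $[-U,-\delta]\cup[\delta,2/5]$. There the right-hand side of (23) is at least $q^2(f(u)-o(1))$, uniformly as $\varepsilon\to0$. Now (8) proves (i).

(ii) The assertions about $\bar d$ and $\bar q^2$ follow from (21). Concavity gives $\bar q^2\le q^2+2(\bar d-d)/q$, and (21) then gives the bound on $\bar W$.

For small $\delta$, (9) yields $\|\gamma(\bar s)-T_s(\bar s)\|\le|t|q$. Since $|t|q=3|u|d$, we get

$$\|\bar E-(1-5u)E\|\le R|u|d/2,\qquad |\bar V-V|\le CK|u|d.$$

If $u<0$, these estimates and $\bar d\ge d$ prove the bound on $\bar Z$.

Let $u\ge0$. Then $\|\bar E\|\le(1-4u)ZRd/2\le ZR\bar d/2$. If $K|V|\le Zd/2$, then $K|\bar V|\le Z\bar d$ for small $\delta$. Otherwise $tK|\omega|\le CK^2\delta\le1/2$, and Lemma 3(i) gives, for large $K$,

$$|1-tK\omega|^2\le1-tK\operatorname{Re}\omega\le1-cKu\le(1-4u)^2.$$

Again $K|\bar V|\le Z\bar d$. Hence $\bar Z\le Z$. □

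We can now prove the main result.

**Theorem 1** *Let $\{\eta_k\}$ be nonnegative and summable.*

- *(i) There are a continuous, strongly monotone $F:\mathbb R^{11}\to\mathbb R^{11}$ and a nonempty open set $\Omega$, on which $\|F\|\le2$, such that every admissible sequence starting in $\Omega$ converges and satisfies $\|F_k\|\ge1$ for all $k$.*
- *(ii) If $\sup_k\eta_k/\rho^k<\infty$ for some $\rho\in(0,1)$, the same conclusion holds for a strongly monotone, locally $1/3$-Hölder $F:\mathbb R^9\to\mathbb R^9$.*

*Proof* **Step 1: the remaining parameters.** In case (i) take the mapping (17). In case (ii) take the reduced mapping, with $\delta$ also small enough that $1-4\delta>\rho$. Put

$$\iota=\min\Big\{\mu\delta,\ \frac{\varepsilon}{(2+\eta)N^2}\Big\}.$$

In case (i), choose integers $n_j\ge1$ and then nonincreasing exponents $\nu_j\in(0,1/6]$ such that, for $j\ge0$,

$$\sum_{k\ge n_j}\eta_k\le2^{-j-1}\iota\,a_{j+1}^{2/3},\qquad \Big((c_2\nu_j)^{n_j}\frac{a_0}{4K}\Big)^{\nu_j}>\frac12.\tag{24}$$

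This is possible because $\nu\log\nu\to0$ as $\nu\to0$. In case (ii), choose $n_0\ge1$ such that

$$\sum_{k\ge n_0}\eta_k(1-4\delta)^{-k}\le\iota\,a_1^{2/3}.\tag{25}$$

In both cases let $M=2Nn_0/(\delta a_1^{2/3})$, and define $\Omega$ by

$$|s|<\frac\varepsilon2,\qquad \frac34a_0<d<a_0,\qquad \|E\|<\frac{Rd}2,\qquad \frac d2<K|V|<d,\qquad 1<|F^w|<1.1.$$

On $\Omega$ we have $Z=1$, $q<\varepsilon/2$ and, by (19), $\|F\|\le2$. Any admissible sequence starting there satisfies

$$\|F_k\|\le N,\qquad \|F_{k+1}\|^2-\|F_k\|^2\le\varepsilon\eta_k/\iota.\tag{26}$$

**Step 2: confinement.** Write $u_i=t_i/q_i^2$. We prove the following statement by induction on $k$.

$(H_k)$ *For all $i<k$, we have $x_i\in\mathcal T$ and $|u_i|\le\delta$, with $|u_i|\le\delta/n_0$ if $i<n_0$. Moreover, $\sum_{n_0\le i<k}\eta_i/q_i^2\le\iota$.*

The statement $(H_0)$ is vacuous. Assume $(H_k)$. By (6), $\sum_{i<k}(u_i)_-\le\delta+\iota/\mu\le2\delta$. Lemma 4(ii) gives $d_k>0$, $Z_k\le\exp(2CK^2\delta)\le2$, and $q_i^2\le2q_l^2$ for $l\le i\le k$.

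Between indices $l$ and $k$, the negative steplengths have total modulus at most $4\delta q_l^2$. By Lemma 4(ii), the positive ones have sum at most $(1+12\delta)q_l^2$. Therefore

$$\sum_{i=l}^{k-1}|t_i|\le2q_l^2\qquad(0\le l\le k).\tag{27}$$

Consequently $|s_k|\le\varepsilon/2+4q_0^2\le\varepsilon$, and $x_k\in\mathcal T$.

By (20) and (27), $|F^w(x_k)|\ge1-\varepsilon$. Since also $|F^s(x_k)|\ge1-C\varepsilon$, we have $\|F_k\|\ge1$. Applying (20) and (26) to the next step gives

$$|t_k|\le2N/M=\delta a_1^{2/3}/n_0\le\varepsilon.$$

Furthermore,

$$d_i\ge(1-4\delta)d_0>8a_1\qquad\text{for }i\le\min\{k,n_0\}.\tag{28}$$

If $k<n_0$, these estimates prove $(H_{k+1})$. If $k\ge n_0$, it suffices to show that

$$\sum_{i=n_0}^k\eta_i/q_i^2\le\iota,\tag{29}$$

because (26) and Lemma 4(i) then force $|u_k|<\delta$. In case (ii), (29) follows from (25) and $q_i^2\ge(1-4\delta)^ia_1^{2/3}$.

**Step 3: the delay in case (i).** We claim that, for $j\ge1$ and $i\le k$,

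$$d_i<a_j\quad\Longrightarrow\quad i\ge n_j.\tag{30}$$

Let $m+1\le k$ be the first index with $d_{m+1}<a_j$, and let $l\le m$ be the last index with $d_l\ge4a_j$. No step halves $d$, so

$$a_j\le d_m\le2a_j,\qquad 4a_j\le d_l\le8a_j.$$

By (28), $l>n_0$. For $l\le i\le m$ we have $q_i^2\le Ca_j^{2/3}$. Hence $(H_k)$ and (26) give

$$\|F_m\|^2-\|F_l\|^2\le C\varepsilon a_j^{2/3}.$$

By Lemma 4(ii), (20) and (27), the quantity $W+|F^w|^2$ decreases by at most $C\theta^2a_j^{2/3}/K$ between these indices. Lemma 3(iii) gives $|F^v(x_l)|\le C\theta a_j^{1/3}/K$. Substituting in (19), we find

$$|F^v(x_m)|^2\le C\theta^2a_j^{2/3}/K\le\theta^2a_j^{2/3}/4,$$

since $K$ was chosen large. Lemma 3(iv) now yields $|V_m|^{\nu_j}\le1/2$.

On the other hand, $d_i\ge a_j$ for all $i\le m$. Lemma 3(ii) therefore gives

$$|V_m|\ge(c_2\nu_j)^m|V_0|\ge(c_2\nu_j)^m\frac{a_0}{4K}.$$

By (24), $m>n_j$. This proves (30).

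Group the terms of (29) according to whether $d_i\ge a_1$ (group $0$) or $a_{j+1}\le d_i<a_j$ (group $j\ge1$). By (24) and (30), group $j$ contributes at most $2^{-j-1}\iota$. This proves (29) and completes the induction.

In both cases, (26) and (27) show that $\{x_k\}$ has finite length and hence converges. The bound $\|F_k\|\ge1$ was proved in Step 2. □

**Corollary 1** *Let $\eta_k=0.99^k(100+\|F_0\|^2)$, as in [11]. There are a strongly monotone, locally $1/3$-Hölder system in $\mathbb R^9$ and a nonempty open set of starting points from which SRAND2 and PAND-SR converge to non-solutions, for all values of their other parameters and all choices of $\beta_k$.*

*Proof* Apply Theorem 1(ii) with tolerances $104\cdot0.99^k$. These dominate the given tolerances for starting points in $\Omega$. □

## 4 Convergence at and above the exponent 1/3

We now show that Theorem 1(ii) holds neither for larger exponents nor for all summable tolerances. Constants in this section may depend on $F$, the starting point and the algorithm. Both results rest on the following lemma, which uses a three-point argument of the kind behind Zarantonello's inequality [14].

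**Lemma 5** *Let $F$ be monotone and locally $\nu$-Hölder with $0<\nu<1/2$, and let $\sigma\in(0,1)$. Let $x$ range over a bounded set and $\bar t$ over a compact subset of $(0,\infty)$. Put $\Delta(t)=F(x)-F(x-tF(x))$. If*

$$\langle\Delta(t),F(x)\rangle\le\|\Delta(t)\|^2\tag{31}$$

*for $t=\bar t,\sigma\bar t,\dots,\sigma^j\bar t$, then $\|\Delta(t)\|\le Ct^{\nu/(1-\nu)}$ on $[\sigma^{j+1}\bar t,\bar t]$, with $C$ independent of $x$, $\bar t$ and $j$.*

*Proof* Let $t$ be one of the listed values, $\vartheta\in[0,1]$ and $z=x-\vartheta tF(x)$. Add the monotonicity inequalities between $z+p$ and the points $x$ and $x-tF(x)$, with weights $1-\vartheta$ and $\vartheta$. By (31),

$$\langle\Delta(\vartheta t)-\vartheta\Delta(t),p\rangle\le\tfrac14t\|\Delta(t)\|^2+\langle F(z+p)-F(z),p\rangle.$$

For a fixed $b>0$, maximize the left-hand side over $\|p\|=bt\|\Delta(t)\|$. If $\Delta(t)=0$, let $\|p\|\to0$ instead. Hölder continuity and Young's inequality give

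$$\|\Delta(\vartheta t)\|\le(\vartheta+1/b)\|\Delta(t)\|+C_b\,t^{\nu/(1-\nu)}.$$

Choose $b$ with $\sigma+1/b<\sigma^{\nu/(1-\nu)}$. Iterating with $\vartheta=\sigma$ proves the bound at the grid points. Taking $\vartheta\in[\sigma,1]$ covers the intervals between them. □

**Theorem 2** *If $F$ is strongly monotone and locally $\nu$-Hölder with $\nu>1/3$, then SRAND2 reaches or converges to $x^*$ from every starting point.*

*Proof* We may assume $\nu<1/2$. By [11, Theorem 1], which needs only continuity, $\|F_k\|$ converges and $\lambda_k^2\|F_k\|\to0$. Suppose the limit of $\|F_k\|$ is positive. Then $\lambda_k\to0$.

Consider a rejected $\lambda\le\mu\beta_{\min}/(2\alpha)$ at $x=x_k$, and let $t=\lambda|\beta_k|$. By (2), $\langle\Delta(t),F_k\rangle\ge\mu t\|F_k\|^2$. Failure of (5) therefore gives

$$\|\Delta(t)\|^2>2\langle\Delta(t),F_k\rangle-2\alpha\lambda^2\|F_k\|^2\ge\langle\Delta(t),F_k\rangle.$$

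At the last rejected value $t=\lambda_k|\beta_k|/\sigma$, Lemma 5 yields $\mu t\|F_k\|^2\le Ct^{2\nu/(1-\nu)}$. The exponent exceeds one and $t\to0$, a contradiction. □

At the exponent $1/3$ we use a two-sided linesearch of Goldstein type. Whenever it shortens a step, it uses at least half of the permitted increase of $\|F\|$.

**Algorithm 4.1** Given $x_0$ and positive summable $\{\eta_k\}$, set $S_0=0$. For $k=0,1,\dots$, while $F_k\ne0$:

1. Set $t=1/(1+S_k)$. If $x_k-tF_k$ satisfies (4), set $t_k=t$ and go to Step 4.
2. Halve $t$ until $x_k-tF_k$ satisfies (4).
3. Find by bisection $t_k\in[t,2t)$ such that
$$(1+\eta_k/2)\|F_k\|\le\|F(x_k-t_kF_k)\|\le(1+\eta_k)\|F_k\|.$$
4. Set $x_{k+1}=x_k-t_kF_k$ and $S_{k+1}=S_k+t_k$.

Steps 2 and 3 terminate by continuity, and the generated sequence is admissible.

**Theorem 3** *Let $F$ be strongly monotone and locally $1/3$-Hölder. Let $\{\eta_k\}$ be positive and summable, with $\sum_k\eta_k^p=\infty$ for every $p\in(0,1)$; an example is $\eta_k=1/((k+2)\log^2(k+2))$. Then Algorithm 4.1 reaches or converges to $x^*$ from every starting point.*

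*Proof* If $S_k\to\infty$, then $t_k\to0$, and convergence follows from (6) and

$$\|x_{k+1}-x^*\|^2\le(1-2\mu t_k)\|x_k-x^*\|^2+t_k^2\|F_k\|^2.$$

Suppose instead that the sequence is infinite and $\sum_kt_k<\infty$. After discarding finitely many iterations, Step 3 is always executed. Thus $\|F_k\|$ increases and $F_k$ tends to a nonzero vector. We may also assume that $\|x_j-x_i\|\ge c|S_j-S_i|$ and that $\sum_{j\ge k}t_j\le1/(1+S_k)$.

Every step rejected in Steps 1 and 2 increases $\|F\|$ and so satisfies (31). For $i<j$, put $\ell=S_j-S_i$ and $Q=\max_{i\le l\le j}\|F_l-F_i\|$. Each $x_l$ lies within $\ell Q$ of $x_i-(S_l-S_i)F_i$. Lemma 5 therefore gives $Q\le C\ell^{1/2}+C(\ell Q)^{1/3}$, whence $Q^2\le C\ell$.

By Step 3 and monotonicity,

$$c\eta_k\le\|F_{k+1}\|^2-\|F_k\|^2\le\|F_{k+1}-F_k\|^2\le Ct_k.\tag{32}$$

Together these estimates imply, for all $i$ and $j$,

$$|\langle F_j-F_i,F_i\rangle|\le C|S_j-S_i|.\tag{33}$$

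Consider a block of steps covering $[S_k,S_l]$, and let $\tau$ be its largest step. We show that $S_l-S_k\le C\tau$. Put $\ell=A\tau$ for a large constant $A\ge2$; we may assume $S_l-S_k>\ell$. Let $x(S)$ interpolate the iterates linearly, and define $D(S)=\|x(S+\ell)-x(S)\|^2$ on $[S_k,S_l-\ell]$.

If $S\in(S_i,S_{i+1})$ and $S+\ell\in(S_j,S_{j+1})$, then (2) and (33) give

$$D'(S)=-2\langle F_j-F_i,x_j-x_i\rangle+O(\tau\ell)\le-c\ell^2.$$

By (32) and (33), we also have

$$D(S_k)\le\ell^2(\|F_k\|^2+C\ell),\qquad D(S_l-\ell)\ge\ell^2(\|F_k\|^2-C\ell).$$

Integration gives $S_l-S_k\le C\ell$, as required.

Thus every block of total length $L$ contains a step of length at least $c_3L$, for a fixed $c_3\in(0,1)$. Choose $p\in(0,1)$ such that $\vartheta=2^{1-p}(1-c_3)^p<1$. Removing the largest step leaves two blocks whose lengths satisfy $L_1^p+L_2^p\le\vartheta L^p$. By induction on the number of steps, $\sum t_i^p\le L^p/(1-\vartheta)$ on every block. Then (32) gives $\sum_k\eta_k^p<\infty$, a contradiction. □

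## 5 Conclusions and outlook

No choice of steplengths satisfying (3) and (4) with prescribed summable tolerances solves all continuous, strongly monotone systems from all starting points. For positive, geometrically decaying tolerances, a method of this class that solves all locally $\nu$-Hölder, strongly monotone systems in all dimensions exists exactly when $\nu>1/3$. In that range SRAND2 is already such a method.

We have not tried to minimize the dimensions $9$ and $11$. For tolerances such as $(k+1)^{-2}$, Theorem 1 gives a continuous counterexample, but we do not know the critical Hölder exponent. Linesearches that compare $\|F_{k+1}\|$ with the largest of several earlier residual norms, as in [7], need not satisfy (4) and are not covered by our theorem.
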